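# When Foresight Does Not Help: Exact Capacities under Data Modification Attacks on Multiple Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter and a receiver are joined by $n_r$ noisy routes with finite alphabets. Up to $n_a$ routes host a "foreseer" adversary, which reads the whole codeword on its own route and modifies it within a per-block distortion limit. Mirmohseni and Papadimitratos introduced this channel and gave an achievable rate of Gilbert–Varshamov type. We show that, under the average error criterion, its capacity equals the capacity against memoryless adversaries in two general situations. In the first, more than $2n_a$ routes have positive capacity and the limits are arbitrary. In the second, at least two routes have positive capacity, every modification has positive cost, and the limits are small enough; here all routes may be attacked. For binary replacement and erasing attacks on $n_r\ge2$ identical routes, we determine the capacity for every $n_a$, every noise level and every limit $0<D<1$, apart from at most one threshold value of $D$. For instance, two noiseless routes, each with up to a fraction $D<1/4$ of its bits flipped, have capacity $2(1-H(D))$, against the earlier rate $2(1-H(2D))$. The single-route case contains the classical rate problem for binary codes and remains open.

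## I. Introduction

Data sent through a hostile network has to survive both noise and deliberate modification. Spreading it over disjoint routes provides redundancy, and it also limits what any one attacker can read. How much rate is lost when each attacker reads everything on its own route before deciding what to change?

Mirmohseni and Papadimitratos [1] posed this question. They found the capacity when the adversaries act symbol by symbol. For *foreseer* adversaries, which see a full block, they used a code of large minimum distance on each route. With binary symbols, noise level $N$ and distortion limit $D$, an attacked route then contributes $1-H(N)-H(2D)$, compared with $1-H(N*D)$ in the memoryless case. On a single noiseless route some loss is unavoidable, by the bound of [2] and its 2026 improvements by OpenAI and by Alrabiah and Guruswami (see [3]). For a single general channel with a fully informed adversary, Csiszár and Körner [4] gave achievable rates, and Wang, Budkuley, Bogdanov and Jaggi [5] characterized when a positive rate is possible.

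Other work exploits what the adversary does not know; see the survey [6]. For noiseless routes that can be overwritten completely, as in the model of Dolev et al. [7], hashing across routes achieves rate $n_r-n_a$ when $n_r>2n_a$ [8], [9]. A short secret key shared in advance turns list decoding into unique decoding [10], but no such key exists here. The closest result is that of Dey, Jaggi and Langberg [11], who showed that a sufficiently myopic jammer is no stronger than a blind one. Their general theorem assumes that there is no channel noise and that the jammer learns less about the codeword than the receiver does. For binary routes this requires $n_a<n_r-n_aH(D)$, which always fails when every route is attacked.

This paper gives a coding theorem with neither restriction, together with a converse. The two yield the exact foreseer capacity for large classes of channels. The code mixes a low-rate key, which the receiver does not know beforehand, into the whole codeword on each route. Any given false message can be made plausible for only a few key values. If it must be plausible on two routes whose adversaries cannot see each other's keys, the two small probabilities multiply, and this outweighs the number of strategies the adversaries have.

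Several ingredients are borrowed. Pairwise decoding tests go back to [4], [12], and keys on unobserved routes to [8]. Revealing a small set of possible codewords to the adversary is an idea of [11]. Union bounds over separate tampering functions appear in the theory of non-malleable codes [13]. Our notion of confusability uses the couplings of [5], and the converse uses the conditioning argument of [14], [15].

## II. Channel Model

**Notation:** Logarithms are binary, $[k]=\{1,\dots,k\}$, $H(\alpha)$ is the binary entropy, $\alpha*\beta=\alpha(1-\beta)+\beta(1-\alpha)$, and $0\cdot\infty=0$. Bold letters are words of length $n$. We write $T_{\mathbf u,\mathbf x,\mathbf y}$ for a joint type, $\hat I(\mathbf x;\mathbf y|\mathbf u)$ for its conditional mutual information, and $\|\cdot\|$ for the $\ell_1$ norm.

**Channel model:** The alphabets $\mathcal X\subseteq\mathcal A$ and $\mathcal Y$ are finite. Route $j\in[n_r]$ has a memoryless channel $W_j$ from $\mathcal A$ to $\mathcal Y$, a distortion measure $d_j:\mathcal X\times\mathcal A\to[0,\infty]$ with $d_j(x,x)=0$, and a limit $0<D_j<\infty$. Distortion between words is the average over positions. A route is *useful* if $W_j$, restricted to inputs in $\mathcal X$, has positive Shannon capacity.

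A *placement* is a set $S\subseteq[n_r]$ with $|S|\le n_a$, where $1\le n_a\le n_r$. It is unknown to the transmitter (Tx) and the receiver (Rx). Let $\mathcal S$ be the family of placements, and let $s_j,s'_j$ be the indicators of $j\in S$ and $j\in S'$.

Tx sends $\mathbf x_j\in\mathcal X^n$ on route $j$. This word is replaced by some $\mathbf a_j\in\mathcal A^n$, which passes through $W_j$ to give $\mathbf y_j$. The noise is independent across routes. Put $d_j^1=d_j$, and let $d_j^0(x,a)$ be $0$ for $a=x$ and $\infty$ otherwise. The constraint on every route is
$$d_j^{s_j}(\mathbf x_j,\mathbf a_j)\le D_j. \tag{1}$$
In particular, routes outside $S$ are not modified. The limit is written as an expectation in [1], but the foreseer proofs there impose it on each word, as we do.

**Foreseer adversary:** As in [1], an *attack* consists of a placement $S$ and maps $\mathbf a_j=h_j(\mathbf x_j)$, $j\in S$, that satisfy (1). The maps may depend on the code. Attacks using shared randomness are mixtures of these and are no stronger. We call the adversaries *colluding* if each $\mathbf a_j$ may depend on all the words sent on $S$.

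**Definition 1.** A code consists of a message set $\mathcal M$, an encoder that maps a uniform message $M$ to $(\mathbf x_1,\dots,\mathbf x_{n_r})$, and a decoder that maps $(\mathbf y_1,\dots,\mathbf y_{n_r})$ to $\hat M$. Its error is the maximum of $\Pr(\hat M\ne M)$ over attacks. A *stochastic* encoder may use private randomness.

**Definition 2.** A rate $R$ is achievable if there are codes with $|\mathcal M|\ge2^{nR}$ whose error tends to zero. The supremum of achievable rates is $\mathcal C$ for deterministic encoders, which is the setting of [1], and $\mathcal C_{\rm st}\ge\mathcal C$ for stochastic encoders.

## III. Main Results

An *input law* $\pi$ consists of a distribution $p(u)$ on a finite set and conditional distributions $P_j(x|u)$, $j\in[n_r]$. For $s\in\{0,1\}$ define
$$c_j^s(\pi)=\min_{Q:\ \mathbb E\,d_j^s(X,A)\le D_j}I(X;Y|U),\qquad R(\pi)=\min_{S\in\mathcal S}\sum_{j=1}^{n_r}c_j^{s_j}(\pi), \tag{2}$$
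where $(U,X,A,Y)\sim p(u)P_j(x|u)Q(a|u,x)W_j(y|a)$. Put $\mathcal C_{\rm iid}=\sup_\pi R(\pi)$. A constant $U$ suffices in this supremum, because $I(X;Y|U)\le I(X;Y)$ whenever $Q$ ignores $u$. Thus $\mathcal C_{\rm iid}$ is the memoryless capacity of [1, Theorem 1].

### A. Capacity

**Theorem 1.** *Against foreseer adversaries, $\mathcal C=\mathcal C_{\rm st}=\mathcal C_{\rm iid}$ in each of the following cases.*

1. *More than $2n_a$ routes are useful.*
2. *Some $\pi$ with $R(\pi)=\mathcal C_{\rm iid}$ has $c_j^1(\pi)>0$ on more than $n_a$ routes.*
3. *At least two routes are useful, $d_j(x,a)>0$ for all $j$ and $a\ne x$, and $\max_jD_j$ is below a positive constant that depends only on the channels and the distortion measures. Here $n_a=n_r$ is allowed.*

*In cases 1 and 2 the same capacity holds against colluding adversaries.*

*Proof outline.* In each case the hypothesis of Theorem 2 below can be met with arbitrarily small loss of rate, and Theorem 4 is the converse. All four theorems are proved in the Appendix.

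### B. General lower and upper bounds

**Definition 3.** Fix $\pi$ and $j$, and let $(U,X,X')\sim p(u)P_j(x|u)P_j(x'|u)$. Route $j$ is *$(s,s')$-confusable* if there are kernels $Q(a|x,x')$ and $Q'(a|x,x')$, with outputs $A$ and $A'$, such that $\mathbb E\,d_j^s(X,A)\le D_j$, $\mathbb E\,d_j^{s'}(X',A')\le D_j$, and
$$\sum_aQ(a|x,x')W_j(y|a)=\sum_aQ'(a|x,x')W_j(y|a)\quad\text{for all }x,x',y. \tag{3}$$
Let $G(S,S')=G(S',S)$ be the set of routes $j$ that are not $(s_j,s'_j)$-confusable. A route is *strong* if it is not $(1,1)$-confusable. Let $L(S)=\{j:c_j^{s_j}(\pi)>0\}$.

Thus $G(S,S')$ contains the routes on which two independent codewords, sent under $S$ and under $S'$, can be told apart. A strong route belongs to every $G(S,S')$, since $d_j^1\le d_j^0$. The set $L(S)$ contains the routes that still carry information under $S$.

**Theorem 2.** *Suppose that $\pi$ satisfies one of the following conditions:*

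*(a) $L(S')\not\subseteq S$ for all $S,S'\in\mathcal S$;*

*(b) at least two routes are strong.*

*Then every rate below $R(\pi)$ is achieved by deterministic codes with exponentially small error. Under (a) this also holds against colluding adversaries.*

**Theorem 3.** *Suppose that $\pi$ satisfies the following condition:*

*(c) for all $S,S'\in\mathcal S$, the set $G(S,S')$ has at least two elements or has an element outside $S\cap S'$.*

*Then every rate below $R(\pi)$ is achieved by stochastic codes. The error is exponentially small for each message, even if the adversaries are told the message.*

*Proof outline.* The word on a route depends on the message and on that route's part of a key. Rx lists the plausible messages and compares them in pairs. For a fixed attack, the contributions of the false messages to the error are independent over the random codebook, and each is very small. A Chernoff bound is then strong enough to cover all attacks. For Theorem 2 the key is made part of the message and is decoded as well.

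For $0<\Delta<\min_jD_j$, let $\Pi_\Delta$ be the set of input laws for which every $G(S,S')$ is nonempty when each $D_j$ is lowered to $D_j-\Delta$.

**Theorem 4.** *With the supremum of the empty set taken as $0$,*
$$\mathcal C\le\mathcal C_{\rm st}\le\lim_{\Delta\downarrow0}\ \sup_{\pi\in\Pi_\Delta}R(\pi)\le\mathcal C_{\rm iid}.$$

*Proof outline.* Conditioning on a bounded number of transmitted symbols makes most pairs of positions nearly independent. The conditional marginals form an input law. It lies in $\Pi_\Delta$, since otherwise the adversaries could imitate a second codeword, and it bounds the rate through Fano's inequality.

**Remark 1.** Theorems 3 and 4 differ only in the slack $\Delta$ and in the case where $G(S,S')$ is a single route attacked under both placements. Section IV shows that this case cannot simply be added to (c).

**Remark 2.** Theorems 2 and 3 remain true if the adversaries exchange $o(n)$ bits after seeing their words. Each fixed transcript defines an attack without communication, so the error grows by a factor of at most $2^{o(n)}$.

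## IV. Examples

Throughout this section $0<D_j<1$.

**Replacement attacks on binary transmission:** Let $\mathcal X=\mathcal A=\mathcal Y=\{0,1\}$, let $d_j$ be the Hamming distortion, and let $W_j$ be binary symmetric with crossover probability $N_j<1/2$. Let $n_1$ count the routes with $D_j<1/4$, and $n_2$ those with $D_j<1/2$. Put
$$C_{\rm rep}=\min_{S\in\mathcal S}\sum_j\Big[1-H\big(N_j*(s_j\min\{D_j,\tfrac12\})\big)\Big].$$

**Corollary 1.**

1. *If $n_1\ge2$, or $n_2>n_a$, or $n_r>2n_a$, then $\mathcal C=\mathcal C_{\rm st}=C_{\rm rep}$.*
2. *If $n_r+n_2>2n_a$, then $\mathcal C_{\rm st}=C_{\rm rep}$.*
3. *If some $S,S'\in\mathcal S$ satisfy $(s_j+s'_j)D_j>1/2$ for all $j$, then $\mathcal C=\mathcal C_{\rm st}=0$.*

*Proof.* Independent flips show that $c_j^{s_j}(\pi)$ is at most the $j$th summand of $C_{\rm rep}$. The uniform law with constant $U$ gives equality, since then $I(X;Y)\ge1-H(\Pr(X\ne Y))$. Hence $\mathcal C_{\rm iid}=C_{\rm rep}$.

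The matrix $W_j$ is invertible, so (3) means $Q=Q'$. It follows that route $j$ is $(s,s')$-confusable exactly when
$$\Pr(X\ne X')\le(s+s')D_j.$$
Necessity is the triangle inequality. For sufficiency take $A=X$ if $s=0$, $A=X'$ if $s'=0$, and a fair choice between them if $s=s'=1$. Moreover $\Pr(X\ne X')\le1/2$ for every $\pi$, with equality for the uniform law.

In item 1 the uniform law therefore satisfies (b) or (a). For item 2, suppose that under this law $G(S,S')\subseteq S\cap S'$. Then every route lies in $S\cup S'$, and every route with $D_j<1/2$ lies in $S\cap S'$. This gives $n_r+n_2\le2n_a$, a contradiction, so (c) holds. In item 3 the set $\Pi_\Delta$ is empty for small $\Delta$. ∎

Suppose that no $D_j$ equals $1/4$ or $1/2$. If $n_1=0$ and $n_r+n_2\le2n_a$, then item 3 applies: put the $n_2$ routes in both placements and divide the others between them. So $\mathcal C_{\rm st}$ is determined unless $n_1=1$ and $n_r+n_2\le2n_a$.

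**Erasing attacks on binary transmission:** Let $\mathcal X=\{0,1\}$ and $\mathcal A=\mathcal Y=\{0,1,e\}$. An erasure costs $1$ and a flip costs $\infty$. The channel $W_j$ preserves $e$ and erases a bit with probability $N_j<1$. Put
$$C_{\rm er}=\min_{S\in\mathcal S}\sum_j(1-N_j)(1-s_jD_j).$$

**Corollary 2.** *If $n_a<n_r$, or if two routes have $D_j<1/2$, then $\mathcal C=\mathcal C_{\rm st}=C_{\rm er}$. If $n_a=n_r$ and all $D_j>1/2$, then $\mathcal C=\mathcal C_{\rm st}=0$.*

*Proof.* Independent erasures give $c_j^s(\pi)\le(1-N_j)(1-sD_j)$. The uniform law gives equality, because by convexity and symmetry the minimizing $Q$ may be taken to erase both symbols equally often. These values are positive, so (a) holds when $n_a<n_r$.

Again $W_j$ is invertible, so $Q=Q'$ in (3), and the output must be $e$ whenever $X\ne X'$. Thus route $j$ is $(1,1)$-confusable exactly when $\Pr(X\ne X')\le D_j$. Under the uniform law, routes with $D_j<1/2$ are strong, which gives (b). The last claim follows from Theorem 4 with $S=S'=[n_r]$. ∎

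**Comparison:** For identical routes, with $D_j=D$ and $N_j=N$,
$$C_{\rm rep}=n_r-(n_r-n_a)H(N)-n_aH\big(N*\min\{D,\tfrac12\}\big),\qquad C_{\rm er}=(1-N)(n_r-n_aD).$$
Table I collects the results. The threshold values themselves are not settled here.

**Table I.** Deterministic foreseer capacity for $n_r\ge2$ identical binary routes.

| Attack | Routes | $\mathcal C=C_{\rm rep}$ or $C_{\rm er}$ | $\mathcal C=0$ |
|---|---|---|---|
| Replacement | $n_a=n_r$ | $D<1/4$ | $D>1/4$ |
| Replacement | $n_a<n_r\le2n_a$ | $D<1/2$ | $D>1/2$ |
| Replacement | $n_r>2n_a$ | all $D$ | never |
| Erasing | $n_a=n_r$ | $D<1/2$ | $D>1/2$ |
| Erasing | $n_a<n_r$ | all $D$ | never |

For $N=0$, the loss per attacked route falls from the $H(2D)$ of [1] to $H(D)$ for replacement, and from $H(D)$ to $D$ for erasing. With $n_r=n_a=2$ and $D=0.1$, the replacement rate rises from $0.556$ to $1.062$.

Corollary 3 of [1] states the upper bound $n_r(1-H(N))-n_aH(D)$ for replacement. This bound is incorrect for $N>0$, since $H(N*D)<H(N)+H(D)$. For example, with $n_r=n_a=2$, $D=0.1$ and $N=0.05$ it gives $0.489$, while the capacity is $0.832$.

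Finally, take $n_r=n_a=1$ and $N=0$ with replacement attacks. The adversary can change the decoder's output whenever that output is not constant on the ball of radius $\lfloor Dn\rfloor$ around the transmitted word. A reliable code, even a stochastic one, therefore contains codewords with disjoint balls for almost all messages. At $D=0.1$ its rate is at most $0.461$ [3, Table 1], although the uniform law has $R(\pi)=0.531$ and all $G(S,S')$ nonempty. So (c) cannot be weakened to nonemptiness, and two such attacked routes carry more than twice as much as one.

## Appendix

We abbreviate $r=n_r$ and $\ell=|\mathcal S|\ge r+1$.

**Lemma 1.** *If route $j$ is $(0,s')$-confusable, then $c_j^{s'}(\pi)=0$. Hence $L(S')\setminus S\subseteq G(S,S')$.*

*Proof.* In Definition 3 we have $A=X$ almost surely. The kernel $Q''(a|u,x')=\sum_xP_j(x|u)Q'(a|x,x')$ is feasible in (2). By (3), its output law given $(u,x')$ is $\sum_xP_j(x|u)W_j(\cdot|x)$, which does not depend on $x'$. ∎

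### Proof of Theorem 1

We use Theorems 2 and 4, whose proofs below do not rely on this one. By Theorem 4 it suffices to show $\mathcal C\ge\mathcal C_{\rm iid}$.

*Case 1.* For constant $U$, each $c_j^s$ is lower semicontinuous in $P_j$, because a limit of feasible joint laws is feasible. So $\mathcal C_{\rm iid}$ is approached by laws of full support. For these, $L(S')$ contains every useful route outside $S'$. Thus $|L(S')|>n_a$, and (a) holds.

*Case 2.* Since $c_j^0\ge c_j^1$, again $|L(S')|>n_a$ for every $S'$.

*Case 3.* Suppose that $\mathcal C<\mathcal C_{\rm iid}$ along a sequence of limit vectors tending to zero, indexed by $\nu$. Choose laws $\pi_\nu$ with constant $U$ and $R(\pi_\nu)>\max\{\mathcal C,\mathcal C_{\rm iid}-1/\nu\}$. By Theorem 2 none satisfies (b). Pass to a subsequence along which $\pi_\nu\to\pi$ and one fixed useful route $j$ is $(1,1)$-confusable.

Every modification has positive cost, so $\Pr(A\ne X)\to0$ uniformly over feasible kernels. Therefore $\mathcal C_{\rm iid}$ tends to the sum of the Shannon capacities of the routes. As $R(\pi_\nu)\le\sum_ic_i^0(\pi_\nu)$, the law $\pi$ achieves the Shannon capacity of each route, so $c_j^0(\pi)>0$. But a limit of the confusing kernels shows that route $j$ is $(0,0)$-confusable under $\pi$. This contradicts Lemma 1. ∎

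### Proof of Theorems 2 and 3

Fix $\pi$ and $0<R<R(\pi)$, and write $c_j^s=c_j^s(\pi)$. Choose $\gamma>0$ such that $R+(r+2)\gamma\le R(\pi)$ and every positive $c_j^s$ exceeds $2\gamma$. For each $n$ fix a word $\mathbf u$, with $T_{\mathbf u}\to p$. All estimates are for large $n$.

**Typicality.** For $\delta>0$, define on route $j$:

- $\mathbf x$ is *typical* if $\|T_{\mathbf u,\mathbf x}-pP_j\|\le\delta/2$.
- $(\mathbf x,\mathbf x')$ is *generic* if $T_{\mathbf u,\mathbf x,\mathbf x'}$ is within $\delta$ of $p(u)P_j(x|u)P_j(x'|u)$.
- $(\mathbf x,s)$ *explains $\mathbf y$ beside $\mathbf x'$* if some $\mathbf a$ satisfies $d_j^s(\mathbf x,\mathbf a)\le D_j$ and $\|T_{\mathbf u,\mathbf x,\mathbf x',\mathbf a,\mathbf y}-T_{\mathbf u,\mathbf x,\mathbf x',\mathbf a}W_j\|\le\delta$.

**Lemma 2.** *For small enough $\delta$, independent of $n$, the following hold on every route $j$.*

*(i) If $\mathbf x$ is typical and $(\mathbf x,s)$ explains $\mathbf y$ beside some word, then $\hat I(\mathbf x;\mathbf y|\mathbf u)\ge c_j^s-\gamma$.*

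*(ii) If $(\mathbf x,\mathbf x')$ is generic, $(\mathbf x,s)$ explains $\mathbf y$ beside $\mathbf x'$, and $(\mathbf x',s')$ explains $\mathbf y$ beside $\mathbf x$, then route $j$ is $(s,s')$-confusable.*

*(iii) If $(\mathbf x,\mathbf x')$ is generic and $(\mathbf x,0)$ explains $\mathbf y$ beside $\mathbf x'$, then $\hat I(\mathbf x';\mathbf y|\mathbf u)\le\gamma$.*

*Proof.* Otherwise take counterexamples with $\delta\to0$, with $j,s,s'$ fixed, whose joint types converge. The distortion constraints are closed. In the limit, $Y$ has law $W_j(\cdot|A)$ given $(U,X,X',A)$.

In (i) the limit is feasible in (2), so $I(X;Y|U)\ge c_j^s$. In (ii) the two explanations give limits with the same marginal on $(X,X',Y)$, so the conditional laws of $A$ and $A'$ given $(X,X')$ satisfy Definition 3. (On pairs of probability zero take $Q=Q'$.) In (iii) the limit has $A=X$, so $I(X';Y|U)=0$. Each conclusion contradicts the choice of counterexamples. ∎

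Fix such a $\delta$. A *random word* for route $j$ has law $\prod_iP_j(\cdot|u_i)$ conditioned on being typical. The conditioning at most doubles probabilities. There is a $\beta>0$ such that:

- **(F1)** For fixed $\mathbf x,\mathbf x',\mathbf a$ with $d_j^s(\mathbf x,\mathbf a)\le D_j$, the pair $(\mathbf x,s)$ explains the channel output of $\mathbf a$ beside $\mathbf x'$, except with probability $2^{-\beta n}$.
- **(F2)** A random word and a fixed typical word form a generic pair, except with probability $2^{-\beta n}$.
- **(F3)** For fixed $\mathbf y$ and real $c$, a random word satisfies $\hat I(\mathbf x;\mathbf y|\mathbf u)\ge c$ with probability at most $2^{-nc+O(\log n)}$.

The first two follow from Hoeffding's inequality. For (F3), at most $2^{nH(X|U,Y)}$ words have a given joint type with $(\mathbf u,\mathbf y)$. Each has probability at most $2\cdot2^{-nH(X|U)}$, and there are polynomially many types.

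**Keys.** Let $k=\lceil2^{\varepsilon n}\rceil$, with $\varepsilon>0$ so small that $k^{4\ell}\le2^{n\min\{\beta,\gamma\}}$. In particular,
$$rk^\ell2^{-\beta n}\le k^{-2}. \tag{4}$$
The key $K$ is uniform on a set $\mathcal K$ with $|\mathcal K|\le k^\ell$, and route $j$ carries a *label* $\kappa_j(K)$. The choice depends on the condition in use.

- Under (c), $\mathcal K=[k]^r$ and $\kappa_j(K)=K_j$.
- Under (b), number the routes so that routes 1 and 2 are strong. Take $\mathcal K=[k]^2$, $\kappa_1(K)=K_1$, $\kappa_2(K)=K_2$, and all other labels constant.
- Under (a), $K=(K_E)_{E\in\mathcal S}$ ranges over a set $\mathcal K\subseteq[k]^{\mathcal S}$, and $\kappa_j(K)=(K_E)_{E\not\ni j}$. Thus $K_E$ is carried exactly by the routes outside $E$.

In the last case, a *line in direction $E$* is obtained by fixing all coordinates except $K_E$. We require two properties.

- **(K1)** Every line contains at least $\sqrt k/2$ points of $\mathcal K$.
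- **(K2)** For two distinct lines in the same direction, at most $n^2$ values of the free coordinate give a point of $\mathcal K$ on both.

To obtain them, keep each point of $[k]^{\mathcal S}$ independently with probability $k^{-1/2}$. A line violates (K1) with probability at most $e^{-\sqrt k/8}$. The count in (K2) is binomial with mean $1$, so it exceeds $n^2$ with probability at most $1/(n^2)!$. There are only $2^{O(n)}$ pairs of lines, so a suitable $\mathcal K$ exists.

**Codebook.** For each $m\in[\lceil2^{nR}\rceil]$, each route $j$ and each label $\kappa$, draw an independent random word $\mathbf x_j(m,\kappa)$. Write $\mathbf x_j(m,K)$ for $\mathbf x_j(m,\kappa_j(K))$. Given $(m,K)$, Tx sends these words.

For $m'\ne m$, let $B_j(m,m')$ be the set of labels $\kappa$ such that $(\mathbf x_j(m,\kappa),\mathbf x_j(m',\kappa'))$ is not generic for some $\kappa'$. Call $m$ *regular* if, on every route, any two of its words with different labels form a generic pair. With probability tending to one, the codebook has the following properties.

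- **(P1)** $|B_j(m,m')|\le n^2$ for all $j$ and $m\ne m'$.
- **(P2)** Whenever $c_j^s>0$, for all $m$ and $\mathbf y$ at most $n^2$ labels $\kappa$ satisfy $\hat I(\mathbf x_j(m,\kappa);\mathbf y|\mathbf u)\ge c_j^s-\gamma$.
- **(P3)** All but a fraction $1/k$ of the $m$ are regular.

Indeed, given the words of $m'$, labels enter $B_j(m,m')$ independently, each with probability at most $k^\ell2^{-\beta n}$. So one instance of (P1) fails with probability at most $(k^{2\ell}2^{-\beta n})^{n^2}\le2^{-\beta n^3/2}$. By (F3), one instance of (P2) fails with probability at most $(k^\ell2^{-\gamma n+O(\log n)})^{n^2}\le2^{-\gamma n^3/2}$. Each property has $2^{O(n)}$ instances. A given $m$ is irregular with probability at most $rk^{2\ell}2^{-\beta n}\le rk^{-4}$, so (P3) follows from Markov's inequality.

**Decoding $m$.** A triple $(m,K,S)$ is a *candidate* if
$$\hat I(\mathbf x_j(m,K);\mathbf y_j|\mathbf u)\ge c_j^{s_j}-\gamma\quad\text{for all }j.$$
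Write $(m,K,S)\triangleright(m',K')$ if, for all $j$, the pair $(\mathbf x_j(m,K),s_j)$ explains $\mathbf y_j$ beside $\mathbf x_j(m',K')$.

Say that $S$ *excludes* $S'$ if $G(S,S')$ has at least two elements or has an element outside $S$. For any two placements, equal or not, at least one excludes the other. This is exactly (c), and it follows from (b), and from (a) by Lemma 1.

A candidate $(m,K,S)$ is *accepted* if, for every candidate $(m',K',S')$ with $m'\ne m$:

- **(D1)** $(m,K,S)\triangleright(m',K')$;
- **(D2)** if $S$ excludes $S'$, then $(m',K',S')\triangleright(m,K)$ does not hold.

All accepted candidates have the same $m$. Otherwise order two of them so that $S$ excludes $S'$; then (D1) for the second contradicts (D2) for the first. Rx outputs this common $m$, and an arbitrary value if no candidate is accepted.

**Error analysis.** The next lemma compares the number of attacks with the harm one false message can do.

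**Lemma 3.** *For each ordered pair $(S,S')$ there are a partition of $\mathcal K$, independent of the codebook, and a pair*
$$(w,\rho)=(r,\ 2n^2k^{-1/2})\quad\text{or}\quad(w,\rho)=(2k+r,\ n^4k^{-2})$$
*such that every cell $\Omega$ has two properties.*

*(i) Given the words of $m$, the action of an attack with placement $S$ on $\{m\}\times\Omega$ is specified by at most $w$ words of $\mathcal A^n$. Under (a) this includes colluding attacks.*

*(ii) If $S$ excludes $S'$ and each $B_j$ is a set of at most $n^2$ labels, then at most a fraction $\rho$ of the $K\in\Omega$ have $\kappa_j(K)\in B_j$ for all $j\in G(S,S')$.*

*Proof.* Under (a), intersect $\mathcal K$ with the lines in direction $S$. All labels on $S$ are constant on a cell, which gives (i) with $w=r$. By Lemma 1 there is a $j\in G(S,S')\setminus S$. Its label contains $K_S$, so it is injective on the cell, and (K1) gives (ii) with the first pair.

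Under (b) or (c), if $S$ does not exclude $S'$, use singletons and the first pair. Under (c), if there is a $j\in G(S,S')\setminus S$, let only $K_j$ vary within a cell; the first pair again works.

In the remaining cases $G(S,S')$ contains two routes $j_1,j_2$, taken to be $1,2$ under (b). Let only $K_{j_1}$ and $K_{j_2}$ vary within a cell. Each adversary sees only its own route. Hence the attack is specified by at most $k$ words on each of these two routes and one word on each other route. At most $n^4$ of the $k^2$ keys have both labels in the given sets, so the second pair works. ∎

Fix $m$, $S$, $S'$ and a cell $\Omega$, and condition on the words of $m$. Fix one of the at most $|\mathcal A|^{nw}$ admissible actions in Lemma 3(i). With $K$ uniform on $\Omega$, this fixes the joint law of $K$ and the channel outputs.

For $m'\ne m$, let $Z_{m'}$ be the probability under this law that, for some $K'$, the triple $(m',K',S')$ is a candidate against which $(m,K,S)$ fails (D1) or (D2). Let $\tilde Z_{m'}=Z_{m'}$ if $|B_j(m,m')|\le n^2$ for all $j$, and $\tilde Z_{m'}=0$ otherwise. Each $\tilde Z_{m'}$ is a function of the words of $m'$, so these variables are independent.

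*Their total mean is small.* The words of $m'$ on different routes are independent. By (F3) and the choice of $\gamma$,
$$\mu:=\sum_{m'\ne m}\mathbb E\tilde Z_{m'}\le2^{nR}k^\ell\,2^{-n(R(\pi)-r\gamma)+O(\log n)}\le2^{-\gamma n}.$$

*Each is small.* By (F1) and (4), (D1) holds for all $K'$ except with probability $k^{-2}$. If (D1) holds and (D2) fails, then $S$ excludes $S'$ and both explanations hold on every route. By Lemma 2(ii), $\kappa_j(K)\in B_j(m,m')$ for every $j\in G(S,S')$. Lemma 3(ii) therefore gives
$$0\le\tilde Z_{m'}\le k^{-2}+\rho\le2\rho.$$

Put $\tau=k^{-1/4}$, so that $\tau\ge2e\mu$. The Chernoff bound for independent variables in $[0,2\rho]$ yields
$$\Pr\Big(\sum_{m'\ne m}\tilde Z_{m'}\ge\tau\Big)\le\Big(\frac{e\mu}{\tau}\Big)^{\tau/(2\rho)}\le2^{-\tau/(2\rho)}.$$
There are $2^{O(nw)}$ choices of $m$, $S$, $S'$, $\Omega$ and the action. For the first pair in Lemma 3, $\tau/\rho=k^{1/4}/(2n^2)$ and $nw=O(n)$. For the second, $\tau/\rho=k^{7/4}/n^4$ and $nw=O(nk)$. In both cases the union bound tends to zero.

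We may thus fix a codebook that satisfies (P1)–(P3) and has $\sum_{m'}Z_{m'}<\tau$ for all these choices. By (F1) and Lemma 2(i), the true triple is a candidate except with probability $r2^{-\beta n}$. Average over cells and sum over $S'$. For every $m$ and every attack, including one chosen with knowledge of $m$, the true triple is accepted except with probability $(\ell+1)k^{-1/4}$. With $K$ as private randomness, this proves Theorem 3.

For Theorem 2, take $(m,K)$ as the message, so that the encoder is deterministic. It remains to recover $K$ when $m$ is known. By (P3) we may assume that $m$ is regular.

**Decoding the key under (b).** For $j=1,2$, Rx selects a label $\kappa$ such that $(\mathbf x_j(m,\kappa),1)$ explains $\mathbf y_j$ beside every $\mathbf x_j(m,\kappa')$. The route is strong and $m$ is regular, so by Lemma 2(ii) at most one label qualifies. By (F1) and (4), both true labels qualify except with probability $k^{-2}$.

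**Decoding the key under (a).** Rx outputs $K'$ from any candidate $(m,K',S')$. Let $(m,K,S)$ be the true triple, and let $\Lambda$ be the line through $K$ in direction $S$.

By (F1), (4) and Lemma 2(iii), except with probability $k^{-2}$ we have $\hat I(\mathbf x_j(m,\kappa);\mathbf y_j|\mathbf u)\le\gamma$ for all $j\notin S$ and $\kappa\ne\kappa_j(K)$. Positive values of $c_j^s$ exceed $2\gamma$, so on this event every candidate $(m,K',S')$ satisfies
$$\kappa_j(K')=\kappa_j(K)\quad\text{for all }j\in L(S')\setminus S. \tag{5}$$
This set of routes is nonempty by (a). Hence $K'_S=K_S$.

For each placement $E\ne S$, use (a) to fix a route $j\in L(S')\setminus E$. Its label contains $K'_E$. If $j\notin S$, then $K'_E=K_E$ by (5), and this value is determined by $\Lambda$. If $j\in S$, then (P2) confines $K'_E$ to at most $n^2$ values determined by $\mathbf y_j$.

Taking all $S'$ into account, $K'$ lies on one of at most $\ell n^{2\ell-2}$ lines in direction $S$. This family depends only on $\Lambda$ and $(\mathbf y_j)_{j\in S}$. If $K'\ne K$, its line differs from $\Lambda$, because $K'_S=K_S$. By (K2), at most $\ell n^{2\ell}$ points $K\in\Lambda\cap\mathcal K$ admit such a $K'$.

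The words sent on $S$ are constant on $\Lambda$. So, given $\Lambda$ and $(\mathbf y_j)_{j\in S}$, the key is still uniform on $\Lambda\cap\mathcal K$, even for colluding adversaries. By (K1), a wrong key is output with probability at most $k^{-2}+2\ell n^{2\ell}k^{-1/2}$.

All error terms are exponentially small in $n$, which proves Theorem 2. ∎

### Proof of Theorem 4

The sets $\Pi_\Delta$ shrink as $\Delta\downarrow0$, so the limit exists. Only the middle inequality needs proof. Consider stochastic codes with $|\mathcal M|\ge2^{nR}$, $R>0$, and error $\epsilon_n\to0$. Let $X_{j,i}$ be the symbol sent on route $j$ at time $i$, let $X_i=(X_{1,i},\dots,X_{r,i})$, and let $X^n$ be the whole array. Fix $\Delta$ and a small $\eta>0$.

**Conditioning.** Let $i_1,i_2,\dots$ be independent uniform positions, and put $e_g=\mathbb E\,H(X_{i_{g+1}}|X_{i_1},\dots,X_{i_g})$, with the expectation over positions. Then $0\le e_g\le r\log|\mathcal X|$ and
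$$e_g-e_{g+1}=\mathbb E\,I(X_{i_{g+1}};X_{i_{g+2}}|X_{i_1},\dots,X_{i_g}).$$
Some $g\le g_0:=\lceil r\log|\mathcal X|/\eta\rceil$ makes this difference at most $\eta$. So there is a tuple $V$ of at most $g_0$ fixed columns with $n^{-2}\sum_{i,i'}I(X_i;X_{i'}|V)\le\eta$.

The tuple $V$ takes at most $b=|\mathcal X|^{rg_0}$ values, and $b$ does not depend on $n$. By Markov's inequality some value $v$ satisfies
$$\Pr(V=v)\ge\frac1{2b},\qquad\frac1{n^2}\sum_{i,i'}I(X_i;X_{i'}|V=v)\le2\eta. \tag{6}$$
From now on we condition on $V=v$. Every attack then has error at most $2b\epsilon_n$, and every message has probability at most $2b/|\mathcal M|$.

Define $\pi_n$ by taking $U$ uniform on $[n]$ and $P_j(\cdot|i)$ equal to the conditional law of $X_{j,i}$. Let $(M',X'^n)$ be an independent copy of $(M,X^n)$ under the conditional law.

**Distortion concentrates.** In an *ideal attack*, the adversaries hold $X'^n$ as shared randomness. They generate their output symbols independently, from kernels depending on $(j,i,X_{j,i},X'_{j,i})$, with mean distortion at most $D_j-\Delta$ on each attacked route.

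Let $d_{\max}$ be the largest finite value of the $d_j$. Almost surely every symbol distortion lies in $[0,d_{\max}]$. For $i\ne i'$, the covariance of the two symbol distortions is at most $d_{\max}^2$ times the total variation distance between the joint law of $(X_i,X'_i),(X_{i'},X'_{i'})$ and the product of its two marginals. By Pinsker's inequality and (6), this distance averages at most $2\sqrt\eta$. Chebyshev's inequality now bounds the probability that some limit $D_j$ is exceeded by
$$\theta=r\,d_{\max}^2\,(2\sqrt\eta+1/n)/\Delta^2.$$
If each adversary forwards its word unchanged whenever its sample would violate (1), we obtain a legal randomized attack. Hence every ideal attack has error at most $2b\epsilon_n+\theta$. Take $\eta$ small enough that $\theta\le1/4$ for large $n$.

**The law $\pi_n$ lies in $\Pi_\Delta$ for large $n$.** Otherwise there are $S,S'$ for which every route is $(s_j,s'_j)$-confusable at the lowered limits, with kernels $Q_j,Q'_j$. Compare two ideal attacks. In the first, $X^n$ is sent and the adversaries on $S$ apply the $Q_j$ using $X'^n$. In the second, $X'^n$ is sent and the adversaries on $S'$ apply the $Q'_j$ using $X^n$. On an unattacked route the corresponding kernel already leaves the symbol unchanged almost surely.

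By (3), the two outputs have the same law given $(M,X^n,M',X'^n)$. So the two errors sum to at least $\Pr(M\ne M')\ge1-2b/|\mathcal M|$. They also sum to at most $4b\epsilon_n+1/2$, which is impossible for large $n$.

**The rate.** Let $R_\Delta(\pi)$ denote $R(\pi)$ at the lowered limits. Use the placement and kernels that attain $R_\Delta(\pi_n)$ as an ideal attack. The resulting channel is a product over routes and positions, so the mutual information between $M$ and its output is at most $nR_\Delta(\pi_n)$. The conditional entropy of $M$ is at least $\log|\mathcal M|-\log(2b)$. Fano's inequality gives
$$(1-2b\epsilon_n-\theta)\log|\mathcal M|\le nR_\Delta(\pi_n)+1+\log(2b).$$
Letting $n\to\infty$ and then $\eta\to0$, we obtain $R\le\sup_{\pi\in\Pi_\Delta}R_\Delta(\pi)$.

Finally, a kernel that is feasible at $D_j$ becomes feasible at $D_j-\Delta$ when mixed with the identity kernel with weight $\Delta/D_j$. Mutual information is convex in the channel, so
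$$R_\Delta(\pi)\le R(\pi)+\frac{r\Delta\log|\mathcal X|}{\min_jD_j}\quad\text{for every }\pi.$$
Letting $\Delta\downarrow0$ completes the proof. ∎
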